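\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\keypoint}[1]{\medskip\noindent{\bf #1}\quad}

\title{Strategic Classification with Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Learner who wants to resist gaming can disclose a randomised classifier. It can also conceal its classifier and replace it whenever the Agents begin to adapt. We ask whether such a moving target can outperform the best disclosed mixture when Agents pool their outcomes. Against the Bayesian Agents of earlier work it can, by almost $1/2$ in every round. We show that a simple change in how outcomes are pooled removes the advantage of every adaptive Learner. The rule uses no prior, no labels, no knowledge of costs and no probing. For a pool of $N$ classifiers, it reduces the advantage to $\rho$ within $\tilde O(N/\rho^7)$ noisy decisions. When the Agents know their costs and can sample their own population, a second efficient rule needs only $\tilde O(\log N/\rho^4)$ decisions, and we prove that this is optimal for large pools. Both results hold for arbitrary feature spaces, costs and data distributions, even though the Learner may switch classifier after every decision. The risk of the optimal disclosed mixture is therefore the best that any policy of concealment, rotation or retraining over the pool can guarantee in the long run.
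\end{abstract}

\section{Introduction}
Lenders, employers and fraud teams apply classifiers to people who have a stake in the result, and who will alter their features when doing so is worth the effort. Strategic Classification \citep{hardt2016} models this as a game between a \emph{Learner}, who wants accurate decisions, and \emph{Agents}, who want favourable ones.

\citet{geary2025} propose that the Learner disclose a distribution over classifiers and sample from it afresh for each decision. Part of their case is an experiment on concealment. A hidden classifier can beat the disclosed mixture at first, but it falls behind once Agents pool their outcomes and work out which classifier is in use. In that experiment the hidden policy never changes. An operator who sees that its model has been worked out would replace it, so the natural competitor to randomisation is a \emph{moving target}: a hidden sequence of classifiers, each chosen in response to what the Agents have learned. The argument from identification does not apply to such a Learner. Each classifier may be used only once, and then reveals a single noisy bit.

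We show that the disclosed mixture is nevertheless the limit of what the Learner can guarantee. The Agents do not need to predict individual decisions. It is enough that their forecast errors cancel over time, separately for most feature vectors. The difficulty is to arrange this when the classifiers are never observed and, in a continuous feature space, no feature vector is seen twice.

We make the following contributions:
\begin{itemize}
\item We show that a moving target can have zero risk forever, on a problem where every disclosed mixture is close to chance, if the Agents' forecast is a deterministic function of their reports (Proposition~\ref{prop:det}). This includes the Bayesian Agents of \citet{geary2025}.
\item We prove that refitting, averaging and jittering the forecast holds every adaptive Learner to the risk of the optimal disclosed mixture (Theorem~\ref{thm:simple}). This rule needs only the pool of classifiers, the noise level and the reported outcomes.
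\item We give a second rule whose dependence on the size of the pool is logarithmic (Theorem~\ref{thm:fast}). It also predicts the reported outcomes almost as well as the best mixture in hindsight.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For large pools and a fixed noise level, an advantage $\rho$ can be sustained for $\Theta(\log N/\rho^4)$ decisions in the worst case.
\end{itemize}

\section{Related Work}
\keypoint{Randomisation and Classifier Uncertainty}
\citet{braverman2020} showed that randomisation can improve accuracy against strategic Agents. \citet{geary2025} extended this to mixtures over general hypothesis classes, and their optimal mixture is our benchmark. \citet{ghalme2021}, \citet{cohen2024} and \citet{hikri2026} study a fixed classifier that is hidden wholly or in part. If a hidden policy has positive probability under the Agents' prior, the entropy argument of \citet{gossner2011} bounds how long it can be mispredicted. That argument gives no guarantee against a Learner whose behaviour the prior excludes. \citet{shao2025} allow the classifier to change, with Agents who see earlier classifiers in full and respond to a weighted average of them. They study the Learner's mistake bound, whereas we compare a fully informed Learner with the best disclosed mixture.

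\keypoint{Playing Against Learning Agents}
Many no-regret algorithms can be manipulated by a patient opponent \citep{braverman2018}, while no-swap-regret algorithms hold the opponent to its Stackelberg value \citep{deng2019}. \citet{mansour2022} and \citet{arunachaleswaran2025} obtain this cap for followers with private types. Closest to our work, \citet{haghtalab2023} obtain it for followers who best respond to calibrated forecasts, with strategic classification as an application. These guarantees scale with the number of follower actions and types, or with a dimension. They also require the follower either to observe the leader's action, which here is an entire classifier, or to explore. Our Agents have arbitrarily many types and actions, observe one noisy bit per round, and always best respond. \citet{kumar2024} use a potential function to show that a simple bidding algorithm cannot be manipulated, and Lemma~\ref{lem:envelope} is an argument in the same spirit.

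\keypoint{Unbiased Forecasting}
The property we need is multiaccuracy \citep{hebert2018} with respect to \emph{all} bounded functions. In a batch setting, \citet{hu2022} showed that restricting the class of true predictors can compensate for a rich class of tests. Weighting finitely many tests, and then choosing a forecast that none of them profits from, is a standard method \citep{vovk2005,noarov2025}. So is finding that forecast by simulating a no-regret opponent \citep{noarov2025,zhang2025}. What Theorem~\ref{thm:fast} adds is a small family of tests, built from the Agents' own past forecasts, that controls every labelling at once. The jitter in Theorem~\ref{thm:simple} is used as in \citet{kalai2005}, and the exponent four is familiar from convex aggregation \citep{tsybakov2003}.

\section{Strategic Classification with Pooled Observations}
Let $\gX$ be a standard Borel feature space, and let $\gF$ be a pool of $N\ge2$ measurable classifiers $\gX\to\{-1,1\}$. The data distribution $\gD$ has feature marginal $\mu$ and mean label $\bar y(x)=\E[y\mid x]\in[-1,1]$. Unmarked norms and inner products are those of $L^2(\mu)$, and $C$ denotes an absolute constant whose value may change.

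We write $\gP(\gF)$ for the simplex of mixtures over $\gF$, and $v_Q(z)=\sum_fQ(f)f(z)$ for the mean decision of $Q$ at $z$. Moving from $x$ to $z$ costs $c(x,z)\ge0$, with $c(x,x)=0$. An Agent who expects to face $Q$ moves to
\begin{equation}
\Delta_Q(x)\in\operatorname*{arg\,max}_{z\in\gX}\ v_Q(z)-c(x,z).
\end{equation}
We assume that, for $x$ in a set of full $\mu$-measure, a maximiser exists for every $Q$ and is selected measurably in $(Q,x)$. The tie-breaking rule is otherwise arbitrary. The strategic risk of $Q$ under a response $\Delta$, and the optimal risk of a disclosed mixture, are
\begin{equation}\label{eq:risk}
R_\Delta(Q)=\tfrac12-\tfrac12\langle\bar y,\,v_Q\circ\Delta\rangle,
\qquad
R^*=\inf_{Q\in\gP(\gF)}R_{\Delta_Q}(Q).
\end{equation}
A single classifier is treated as a point mass. This is the model of \citet{geary2025}, in which the Learner can get arbitrarily close to $R^*$ by public commitment.

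\subsection{Generalising to Moving Targets}
Suppose now that nothing is disclosed. The Agents share their outcomes and use an \emph{aggregator}, which is a rule that turns past reports into a possibly random forecast. Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The Learner secretly chooses $f_t\in\gF$. It may randomise. It knows $\gD$, the aggregator, and everything that happened in earlier rounds.
\item A forecast $Q_t\in\gP(\gF)$ is drawn from the aggregator, using fresh randomness.
\item An independent Agent $x_t\sim\mu$ moves to $z_t=\Delta_{Q_t}(x_t)$ and receives the decision $f_t(z_t)$.
\item The Agent reports $(z_t,o_t)$, where $o_t$ is the decision flipped independently with a known probability $\eta<1/2$. We put $\kappa=1-2\eta$.
\end{enumerate}
The reports are those of \citet{geary2025}. The Learner's options now include hidden classifiers, hidden mixtures, rotation and retraining. All reports may be public, since only the draw in step 2 needs to be unknown to the Learner when it fixes $f_t$. The Agent can make that draw itself.

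For an interval $I$ of rounds, the Learner's \emph{advantage} is
\[
\Adv(I)=R^*-\frac1{|I|}\sum_{t\in I}R_{\Delta_{Q_t}}(f_t).
\]
We control it through the forecast errors
\begin{equation}
e_t(x)=(f_t-v_{Q_t})(\Delta_{Q_t}(x)),
\qquad
\Bias(I)=\Big\|\frac1{|I|}\sum_{t\in I}e_t\Big\|.
\end{equation}

\begin{lemma}\label{lem:bias}
For every $\gD$ with feature marginal $\mu$, we have $\Adv(I)\le\frac12\Bias(I)$.
\end{lemma}
\begin{proof}
By Equation~\ref{eq:risk}, $R_{\Delta_{Q_t}}(f_t)=R_{\Delta_{Q_t}}(Q_t)-\frac12\langle\bar y,e_t\rangle\ge R^*-\frac12\langle\bar y,e_t\rangle$. Average over $I$ and use $\|\bar y\|\le1$.
\end{proof}

The bias does not involve the labels, so a bound on it covers all labellings simultaneously. The individual $e_t$ need not be small, and against a moving target they generally cannot be. From here on we fix $\rho\in(0,1/2]$ and $\delta\in(0,1)$, and write $\ell=\ln(4NT/\delta)$.

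\section{When Moving Targets Work}
Call an aggregator \emph{deterministic} if $Q_t$ is a function of the earlier reports. The Agents of \citet{geary2025} respond to a Bayesian posterior predictive, which is of this kind. The next example uses decision trees and a squared Euclidean cost, as their experiments do. It shows that their finding about concealment depends on the policy being fixed.

\begin{proposition}\label{prop:det}
For every $N\ge2$ there are $N$ decision trees on $\R$, each with at most six leaves, and a distribution $\gD$ with the following properties under the cost $c(x,z)=2(x-z)^2$. Every disclosed mixture has risk at least $\frac12-\frac1N$. Against any deterministic aggregator, some Learner has risk $0$ in every round.
\end{proposition}
\begin{proof}
Half of the Agents are negative and located at $0$, and half are positive and located at $2$. Put $a=1/(2\sqrt N)$ and split $[a,2a)$ into intervals $A_1,\dots,A_N$, each closed on the left. The $i$th tree accepts $([a,2a)\setminus A_i)\cup[2,\infty)$. Positive Agents are always accepted, and negative Agents cannot afford to reach $[2,\infty)$.

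Any $Q$ gives weight at most $1/N$ to some tree $i$. On $A_i$ we then have $v_Q\ge1-2/N$, and reaching $A_i$ from $0$ costs at most $2/N$. Hence $v_Q(\Delta_Q(0))\ge1-4/N$, and negative Agents are accepted with probability at least $1-2/N$.

Against a deterministic aggregator, the Learner can compute $\Delta_{Q_t}(0)$ in advance. If this point lies in $A_i$, it deploys tree $i$. Otherwise every tree rejects the point.
\end{proof}

Some randomness in the forecast is therefore necessary. A small amount is also sufficient, provided the Agents gradually forget old data.

\begin{definition}[Jittered averaging]
Divide the rounds into blocks of length $B$, fix $\beta,\lambda\in(0,1)$, and start from any $q_1\in\gP(\gF)$. In each round of block $k$, forecast
\[
Q_t=(1-\beta)q_k+\beta\xi_t,\qquad \xi_t\text{ uniform on the simplex }\gP(\gF).
\]
At the end of the block, let $\hat q_k$ minimise $\sum_t(o_t-\kappa v_q(z_t))^2$ over $q\in\gP(\gF)$, where the sum runs over the block. Set $q_{k+1}=(1-\lambda)q_k+\lambda\hat q_k$.
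\end{definition}

The rule solves one convex quadratic program per block. It never uses $c$, $\mu$, the labels or the Agents' original features.

\begin{theorem}\label{thm:simple}
Run jittered averaging with $\beta=\rho$, $\lambda=\rho^2/N$ and $B=\lceil144\ell/(\kappa^2\rho^4)\rceil$. For every cost, feature marginal and Learner, with probability at least $1-\delta$, every interval $I\subseteq\{1,\dots,T\}$ with
\[
|I|\ \ge\ \big(\lceil N/\rho^3\rceil+2\big)B\ =\ O\!\left(\frac{N\ell}{\kappa^2\rho^7}\right)
\]
satisfies $\Bias(I)\le13\rho$, and hence $\Adv(I)\le7\rho$ for every labelling.
\end{theorem}

The main step is given below, and the proof is completed in Appendix~\ref{app:simple}.

\subsection{Why Jittered Averaging Cannot Be Exploited}
Averaging rules can be manipulated in general games \citep{deng2019}. Classification has additional structure. The Learner's loss depends only on who is accepted, and acceptance is also the derivative of an Agent's utility with respect to the forecast. Let $\pi_k$ denote the law of the forecast in block $k$.

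\begin{lemma}\label{lem:envelope}
Suppose $\lambda\le\beta$. For any sequence $\hat q_1,\hat q_2,\ldots\in\gP(\gF)$, any Agent $x$, and any $m$ consecutive blocks,
\[
\left|\frac1m\sum_k\E_{Q\sim\pi_k}\big[(v_{\hat q_k}-v_{q_k})(\Delta_Q(x))\big]\right|
\le\frac{2}{(1-\beta)\lambda m}+\frac{4N\lambda}{\beta}.
\]
\end{lemma}
\begin{proof}
Let $u(Q)=\max_z\{v_Q(z)-c(x,z)\}\in[-1,1]$. For any two forecasts, optimality of the responses gives
\[
(v_{Q'}-v_Q)(\Delta_Q(x))\le u(Q')-u(Q)\le(v_{Q'}-v_Q)(\Delta_{Q'}(x)).
\]
Apply this to $Q=(1-\beta)q_k+\beta\xi$ and $Q'=(1-\beta)q_{k+1}+\beta\xi$, and average over $\xi$. Writing $U_k=\E_{\pi_k}u$ and $h_k(Q)=(v_{\hat q_k}-v_{q_k})(\Delta_Q(x))\in[-2,2]$, we obtain
\begin{equation}\label{eq:sandwich}
\E_{\pi_k}h_k\le\frac{U_{k+1}-U_k}{(1-\beta)\lambda}\le\E_{\pi_{k+1}}h_k.
\end{equation}

The law $\pi_k$ is uniform on $\{Q\in\gP(\gF):Q\ge(1-\beta)q_k\}$, where the inequality is coordinatewise. This set is a translate of $\beta\,\gP(\gF)$. Its intersection with the corresponding set for $k+1$ is a translate of $\beta'\gP(\gF)$, where
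\[
\beta'=1-(1-\beta)\sum_f\max\{q_k(f),q_{k+1}(f)\}\ge\beta-\lambda.
\]
The total variation distance between $\pi_k$ and $\pi_{k+1}$ is thus at most $1-(1-\lambda/\beta)^{N-1}\le N\lambda/\beta$. The outer terms of Equation~\ref{eq:sandwich} therefore differ by at most $4N\lambda/\beta$. The middle term telescopes over $k$, and $|U_k|\le1$.
\end{proof}

Each part of the rule has a separate role.
\begin{itemize}
\item \textbf{Refitting} recovers the Learner's average behaviour over the block, at the points to which Agents currently move. Errors elsewhere are harmless, because Lemma~\ref{lem:envelope} holds for arbitrary $\hat q_k$. This is why no Agent has to probe.
\item \textbf{Averaging} turns each Agent's surprise into a change in its expected utility. An Agent who is treated better than forecast comes to expect more, and one who is treated worse comes to expect less. Utility is bounded, so neither can continue indefinitely.
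\item \textbf{Jitter} prevents a small change in beliefs from causing a large, predictable change in behaviour. The Learner in Proposition~\ref{prop:det} relied on predicting that behaviour exactly.
\end{itemize}

\section{How Many Observations Are Needed}
The factor $N$ in Theorem~\ref{thm:simple} leaves open whether the Learner can buy time by enlarging its pool. It can buy very little against Agents who know their own population. In this section the aggregator can evaluate $\Delta_Q(x)$ and draw unlabelled samples from $\mu$, and each report also contains $x_t$.

\subsection{Backtested Forecasts}
Expanding the square gives
\begin{equation}\label{eq:square}
\Big\|\sum_{t\in I}e_t\Big\|^2=\sum_{s\in I}\|e_s\|^2+2\sum_{s\in I}\ \sum_{t\in I,\,t>s}\langle e_s,e_t\rangle.
\end{equation}
It therefore suffices to stop later errors from correlating positively with any earlier one. The Agents do not know $e_s$, since they do not know $f_s$. They do know $Q_s$, which leaves only $N$ candidates for $e_s$, and they can test against all of them. For $f\in\gF$ define
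\[
\psi_{s,f}(x,Q)=(f-v_{Q_s})(\Delta_{Q_s}(x))\quad(1\le s<T),
\qquad
\psi_{0,f}(x,Q)=(f-v_Q)(\Delta_Q(x)).
\]
The tests with $s\ge1$ ignore $Q$, and $\psi_{s,f_s}=e_s$. Those with $s=0$ are included to make the forecasts accurate as well as unbiased. With the residual $r_t=o_t-\kappa v_{Q_t}(z_t)$, the score of a test after round $t$ is
\[
S_t(s,f)=\sum_{\tau=s+1}^t\psi_{s,f}(x_\tau,Q_\tau)\,r_\tau .
\]

\begin{definition}[Backtesting]
Put $\alpha=\kappa\rho^2$ and $J=\lceil8\ln N/\alpha^2\rceil$. In round $t$:
\begin{enumerate}
\item Let $\bar\psi_t$ be the average of the tests $\psi_{s,f}$ with $0\le s<t$, weighted in proportion to
\[
\exp\big(\alpha S_{t-1}(s,f)-17\alpha^2(t-1-s)\big).
\]
\item Let $P_1$ be uniform on $\gF$. For $j=1,\dots,J$, draw a fresh $x'_j\sim\mu$ and set
\[
P_{j+1}(f)\propto P_j(f)\exp\!\Big(\frac\alpha4\,\bar\psi_t(x'_j,P_j)\,f(\Delta_{P_j}(x'_j))\Big).
\]
\item Forecast $Q_t=P_j$ for a uniformly random $j\in\{1,\dots,J\}$.
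\end{enumerate}
\end{definition}

Round $t$ uses $J$ unlabelled samples, $O(tJ)$ best responses, and $O(NtJ)$ arithmetic operations and classifier evaluations. Step 2 is a simulation, and involves no interaction with the Learner.

\begin{theorem}\label{thm:fast}
Under backtesting, for every cost, feature marginal and Learner, the following holds with probability at least $1-\delta$. Every interval $I\subseteq\{1,\dots,T\}$ with
\[
|I|\ \ge\ \frac{\ln(4NT/\delta)}{\kappa^2\rho^4}
\]
satisfies $\Bias(I)\le6\rho$, and hence $\Adv(I)\le3\rho$ for every labelling. If $T$ is at least this length, then also
\[
\frac1T\sum_{t=1}^T\big(o_t-\kappa v_{Q_t}(z_t)\big)^2
\le\min_{P\in\gP(\gF)}\frac1T\sum_{t=1}^T\big(o_t-\kappa v_P(z_t)\big)^2+36\kappa^2\rho^2 .
\]
\end{theorem}

The number of decisions can be made independent of $N$ by discarding near-duplicate tests.

\begin{corollary}\label{cor:vc}
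Suppose the finite pool $\gF$ has VC dimension $V$ and the aggregator knows $\mu$. Then the bounds on bias and advantage in Theorem~\ref{thm:fast} can be achieved for all intervals of length at least $C\big(V\ln(1/\rho)+\ln(T/\delta)\big)/(\kappa^2\rho^4)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:fast}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For $\rho\le1/48$ and $N\ge\rho^{-C}$, there are a pool of at most $N$ classifiers, a cost and a feature marginal such that, for every aggregator and every
\[
T\le\frac{\ln N}{C\kappa^2\rho^4},
\]
some labelling and some Learner achieve $\E[\Adv(\{1,\dots,T\})]\ge\rho$. The aggregator may know $\mu$ and $c$, and may observe each $x_t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For comparison, fix the noise level, let $N\ge\rho^{-C}$, and apply Theorem~\ref{thm:fast} with both of its parameters $\rho$ and $\delta$ set to a small multiple of the target advantage. A horizon $T=O(\log N/\rho^4)$ then suffices, since $\ell=O(\log N)$. The two bounds agree up to a constant factor in this regime. The Learner in the lower bound simply hides one fixed mixture, so in the worst case the freedom to adapt adds at most a constant factor to how long an advantage lasts.

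\section{Discussion}
\paragraph{What can the Learner rely on?}
Public commitment gives the Learner a risk arbitrarily close to $R^*$. Theorems~\ref{thm:simple} and~\ref{thm:fast} show that any further gain is either temporary or depends on a flaw in how the Agents use their data. Proposition~\ref{prop:det} shows that such flaws can be present in very natural models. A defence that performs well against simulated Bayesian Agents should therefore also be evaluated against jittered ones.

The conclusions extend in two directions without changes to the proofs. In Theorem~\ref{thm:simple}, $x$ may be any private type with its own cost function, provided each type has a free action. The bounds on bias and advantage in Theorem~\ref{thm:fast} never use the optimality of $\Delta_Q$. They apply to any known response to a forecast, including a risk-averse one, with $R^*$ defined under that response.

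\paragraph{Limitations.}
The Agents must know a finite pool that contains the Learner's classifiers, arrive independently, and report honestly up to noise. Our results show what such Agents can enforce, and do not predict which aggregator a real population will adopt. Since nobody probes, a profitable manipulation may also remain undiscovered. The running times are polynomial in $N$, and backtesting assumes that best responses can be computed. The lower bound uses a cost chosen for the purpose. We do not know whether the logarithmic dependence on $N$ can be achieved from the reports $(z_t,o_t)$ alone, without knowledge of the costs.

\section*{Broader Impact Statement}
The risk of gaming is often given as a reason to keep decision rules secret. In our model, the long-run accuracy that secrecy can guarantee is also available from a published policy. The bias bound also implies that, for any sizeable group, the acceptance rate under the secret policy is close to the rate that publishing and following the forecasts would have produced. The aggregators could be used to coordinate gaming. They require little beyond shared outcomes, so designers should assume that such methods are available.

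\section{Conclusions}
We have compared disclosed randomisation with every way of hiding and replacing classifiers from a given pool. Moving targets can defeat Agents whose forecasts are predictable, but a simple jittered average holds them to the risk of the optimal mixture. Agents who know their own population can enforce this within $\tilde O(\log N/\rho^4)$ decisions, which is optimal for large pools. The optimal randomised classifier is thus the appropriate long-run benchmark even for Learners who intend to disclose nothing.

\appendix

\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}
We first bound the error of each fit, then average out the jitter, and finally sum over blocks.

\paragraph{The fit.}
Fix a complete block $k$ and condition on everything before it. Let $\nu$ be the law of $\Delta_Q(x)$ for independent $Q\sim\pi_k$ and $x\sim\mu$. Let $\bar q_k\in\gP(\gF)$ be the empirical distribution of the $f_t$ in the block. The fit $\hat q_k$ minimises
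\[
\hat L(q)=\frac1B\sum_t\Big(v_q(z_t)^2-\frac2\kappa v_q(z_t)o_t\Big).
\]
We compare this with $L(q)=\|v_q\|_\nu^2-2\langle v_q,v_{\bar q_k}\rangle_\nu$, which satisfies $L(q)-L(\bar q_k)=\|v_q-v_{\bar q_k}\|_\nu^2$. For every $q\in\gP(\gF)$,
\begin{align*}
|\hat L(q)-L(q)|\le{}&\max_{f,f'\in\gF}\Big|\frac1B\sum_t\big(f(z_t)f'(z_t)-\langle f,f'\rangle_\nu\big)\Big|\\
&+2\max_{f\in\gF}\Big|\frac1B\sum_t\Big(\frac{f(z_t)o_t}{\kappa}-\langle f,f_t\rangle_\nu\Big)\Big|.
\end{align*}
Given the past and $f_t$, the point $z_t$ has law $\nu$, and given also $z_t$, the report has mean $\kappa f_t(z_t)$. Each of the $N^2+N$ sums therefore consists of martingale differences with conditional range at most $2/\kappa$, however the Learner adapts. By the Azuma--Hoeffding inequality, all the averages are at most $\rho^2/6$ in absolute value, except with probability
\[
4N^2\exp(-B\kappa^2\rho^4/72)\le4N^2e^{-2\ell}.
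\]
In that case $\sup_q|\hat L(q)-L(q)|\le\rho^2/2$, so $L(\hat q_k)-L(\bar q_k)\le\rho^2$. A union bound shows that, except with probability $\delta/4$, every complete block satisfies
\begin{equation}\label{eq:fit}
\|v_{\hat q_k}-v_{\bar q_k}\|_\nu\le\rho .
\end{equation}

\paragraph{The jitter.}
For $t$ in block $k$, let $\bar e_t(x)=\E_{Q\sim\pi_k}[(f_t-v_Q)(\Delta_Q(x))]$. This is the conditional mean of $e_t$ given the past and $f_t$. The functions $e_t-\bar e_t$ are thus martingale differences in $L^2(\mu)$, of norm at most $4$. By \citet[Theorem~3.5]{pinelis1994}, a sum of $n$ martingale differences of norm at most $b$ in a separable Hilbert space has norm at least $r$ with probability at most $2e^{-r^2/(2nb^2)}$. Hence, except with probability $2T^2e^{-\rho^2B/32}\le\delta/4$, every interval of length at least $B$ satisfies
\begin{equation}\label{eq:jitter}
\Big\|\frac1{|I|}\sum_{t\in I}(e_t-\bar e_t)\Big\|\le\rho .
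\end{equation}

\paragraph{The sum.}
Assume Equations~\ref{eq:fit} and~\ref{eq:jitter}. The average of $\bar e_t(x)$ over a complete block $k$ is
\[
\E_{Q\sim\pi_k}\Big[\big((v_{\bar q_k}-v_{\hat q_k})+(v_{\hat q_k}-v_{q_k})+(v_{q_k}-v_Q)\big)(\Delta_Q(x))\Big].
\]
The first of the three terms has norm at most $\rho$, by Jensen's inequality and Equation~\ref{eq:fit}. The third is bounded pointwise by $2\beta=2\rho$, since $q_k-Q=\beta(q_k-\xi)$. An interval $I$ of the stated length contains $m\ge N/\rho^3$ consecutive complete blocks. By Lemma~\ref{lem:envelope}, the average of the second term over these blocks is bounded pointwise by
\[
\frac{4N}{\rho^2m}+4\rho\le8\rho.
\]
Fewer than $2B$ rounds of $I$ lie outside its complete blocks. They contribute at most $4B/|I|\le4\rho^3/N\le\rho$ to the norm of the average of $\bar e_t$. Adding Equation~\ref{eq:jitter} gives $\Bias(I)\le13\rho$, and Lemma~\ref{lem:bias} bounds the advantage. \qed

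\section{Proofs of Theorem~\ref{thm:fast} and Corollary~\ref{cor:vc}}\label{app:fast}
All tests and residuals take values in $[-2,2]$, and $\alpha\le1/4$. We use Ville's inequality: a non-negative supermartingale started at $w$ ever reaches $a$ with probability at most $w/a$.

\begin{lemma}\label{lem:step}
Given the past and $f_t$, we have $\E[\bar\psi_t(x_t,Q_t)\,r_t]\le\alpha$.
\end{lemma}
\begin{proof}
Step 2 runs exponential weights with rate $\theta=\alpha/4$ on the gains $G_j(f)=\bar\psi_t(x'_j,P_j)f(\Delta_{P_j}(x'_j))\in[-2,2]$. For any sequence of gains in an interval of length $4$, the regret is at most $\ln N/\theta+2\theta J$ \citep[Theorem~2.2]{cbl2006}. Here this is at most $\alpha J$. Taking $f_t$ as the comparator gives
\[
\frac1J\sum_{j=1}^J\bar\psi_t(x'_j,P_j)\,(f_t-v_{P_j})(\Delta_{P_j}(x'_j))\le\alpha .
\]
The classifier $f_t$ is fixed before the simulation, and $x'_j$ is independent of $P_j$. The expectation of the left side is therefore $\E\langle\bar\psi_t(\cdot,Q_t),e_t\rangle$. Given also $Q_t$ and $x_t$, the residual has mean $\kappa e_t(x_t)$. The expectation in the lemma is thus at most $\kappa\alpha\le\alpha$.
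\end{proof}

\begin{lemma}\label{lem:pass}
Except with probability $\delta/4$, for all $0\le s<t\le T$ and $f\in\gF$,
\[
S_t(s,f)\le17\alpha(t-s)+\ell/\alpha .
\]
\end{lemma}
\begin{proof}
Let
\[
W_t=\sum_{s=0}^{T-1}\sum_{f\in\gF}\exp\big(\alpha S_t(s,f)-17\alpha^2\max\{t-s,0\}\big),
\]
where $S_t(s,f)=0$ for $t\le s$. Then $W_0=NT$. In round $t$ only the terms with $s<t$ change, and their values before the round are the weights that define $\bar\psi_t$. Since $e^a\le1+a+a^2$ for $|a|\le1$, their total is multiplied by at most
\[
e^{-17\alpha^2}\big(1+\alpha\bar\psi_t(x_t,Q_t)r_t+16\alpha^2\big).
\]
By Lemma~\ref{lem:step}, this factor has conditional mean at most $e^{-17\alpha^2}(1+17\alpha^2)\le1$. So $W_t$ is a supermartingale, and it stays below $e^\ell=4NT/\delta$ except with probability $\delta/4$. Each of its terms then obeys the same bound.
\end{proof}

\begin{lemma}\label{lem:sound}
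For each $s\ge1$, let $g_s:\gX\to[-2,2]$ be determined by the end of round $s$. Except with probability $\delta/4$, for all $1\le s<t\le T$,
\[
\kappa\sum_{\tau=s+1}^t\langle g_s,e_\tau\rangle\le\sum_{\tau=s+1}^tg_s(x_\tau)r_\tau+8\alpha(t-s)+\ell/\alpha .
\]
\end{lemma}
\begin{proof}
Given the past, $f_\tau$ and $Q_\tau$, the variable $g_s(x_\tau)r_\tau$ lies in $[-4,4]$ and has mean $\kappa\langle g_s,e_\tau\rangle$. By Hoeffding's lemma,
\[
\exp\Big(\alpha\sum_{\tau=s+1}^t\big(\kappa\langle g_s,e_\tau\rangle-g_s(x_\tau)r_\tau\big)-8\alpha^2(t-s)\Big),\qquad t\ge s,
\]
is a supermartingale started at $1$. It reaches $e^\ell$ with probability at most $e^{-\ell}$. Take a union bound over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Apply Lemma~\ref{lem:sound} with $g_s=e_s=\psi_{s,f_s}$, and bound the resulting score by Lemma~\ref{lem:pass}. With probability at least $1-\delta$, for all $1\le s<t\le T$,
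\begin{equation}\label{eq:cross}
\kappa\sum_{\tau=s+1}^t\langle e_s,e_\tau\rangle\le25\alpha(t-s)+2\ell/\alpha .
\end{equation}
Let $I$ have length $n\ge\ell/\alpha^2$. Substitute Equation~\ref{eq:cross}, with $t$ the last round of $I$, into Equation~\ref{eq:square}. Using $\|e_s\|\le2$, $\alpha=\kappa\rho^2$ and $\ell\ge1$, we get
\[
\Bias(I)^2\le\frac4n+\frac{25\alpha}{\kappa}+\frac{4\ell}{\kappa\alpha n}\le\rho^2+25\rho^2+4\rho^2=30\rho^2 .
\]
Lemma~\ref{lem:bias} then bounds the advantage.

For the last claim, every $P\in\gP(\gF)$ satisfies
\[
r_t^2-(o_t-\kappa v_P(z_t))^2\le2\kappa\,r_t\,(v_P-v_{Q_t})(z_t).
\]
Summed over $t$, the right side is $2\kappa\sum_fP(f)S_T(0,f)$. By Lemma~\ref{lem:pass} and $T\ge\ell/\alpha^2$, this is at most $36\kappa\alpha T=36\kappa^2\rho^2T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
By \citet{haussler1995}, under any probability measure, a class of VC dimension $V$ contains at most $e(V+1)(2e/\varepsilon)^V$ functions that pairwise disagree with probability greater than $\varepsilon$. Take $\varepsilon=\rho^2$ and let $M$ be the integer part of this bound. After round $s$, choose a maximal such subset of $\gF$ under the law of $\Delta_{Q_s}(x)$, and pad it with repetitions to a list of length $M$. Use only the tests $\psi_{s,f}$ with $f$ in this list. Drop the tests with $s=0$, forecast arbitrarily in round $1$, and leave step 2 unchanged. The three lemmas now hold with $\ell=\ln(4MT/\delta)$.

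By maximality, some retained test $g_s$ agrees with $e_s$ outside a set of $\mu$-measure at most $\rho^2$. Hence $|\langle e_s-g_s,e_\tau\rangle|\le4\rho^2$ for every $\tau$. Applying Lemma~\ref{lem:sound} to $g_s$ and repeating the calculation above gives $\Bias(I)^2\le34\rho^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The Learner will hide many weak biases in a small pool. The following fact is a version of a result of \citet{giannopoulos2002}, and we include a short proof.

\begin{lemma}\label{lem:code}
For $0<\gamma\le1/4$ and $n\ge1$, some set $W\subseteq\{-1,1\}^n$ of size at most $Cn\gamma^{-4}e^{8\gamma^2n}$ has a convex hull containing $[-\gamma,\gamma]^n$.
\end{lemma}
\begin{proof}
For $a\in\R^n$ with $\|a\|_1=1$, let $H_a=\{w:a\cdot w\ge\gamma\}$. Let $P$ be uniform on $\{-1,1\}^n$, and let $P_a$ be the product measure with coordinate means $2\gamma\operatorname{sign}(a_i)$. Under $P_a$, the variable $a\cdot w$ is at most $1$ and has mean $2\gamma$, so $P_a(H_a)\ge\gamma$. By Cauchy--Schwarz, $P_a(H_a)^2\le P(H_a)(1+4\gamma^2)^n$. Hence $P(H_a)\ge p:=\gamma^2e^{-4\gamma^2n}$.

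Halfspaces in $\R^n$ have VC dimension $n+1$. By the $\varepsilon$-net theorem \citep{haussler1987}, some $W\subseteq\{-1,1\}^n$ of size $O\big((n/p)\ln(2/p)\big)=O(n/p^2)$ meets every halfspace of $P$-measure at least $p$. Therefore $\max_{w\in W}a\cdot w\ge\gamma\|a\|_1$ for all $a\in\R^n$. The right side is the support function of $[-\gamma,\gamma]^n$, which proves the inclusion.
\end{proof}

\paragraph{The instance.}
Put $\gamma=12\rho$ and $n=\lfloor\ln N/(16\gamma^2)\rfloor$. The set $W$ of Lemma~\ref{lem:code} has size $O(\gamma^{-6}\sqrt N\ln N)$. This is at most $N$ if the constant in the theorem is large enough.

The feature space consists of $n$ triples $\{h_i,b_i^{+},b_i^{-}\}$, and $\mu$ is uniform. Moving from $h_i$ to $b_i^\pm$ is free, and every other move costs $3$. Only the Agents at the points $h_i$ ever move. Each $w\in W$ defines a classifier that rejects every $h_i$ and takes the value $\pm w_i$ at $b_i^\pm$.

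For $\sigma\in\{-1,1\}^n$, define a labelling by $\bar y(h_i)=-1$, $\bar y(b_i^{\sigma_i})=1$ and $\bar y(b_i^{-\sigma_i})=0$. For any mixture $P$ and forecast $Q$,
\begin{equation}\label{eq:lbrisk}
R_{\Delta_Q}(P)=\frac12-\frac1{6n}\sum_{i=1}^n\Big(v_P(b_i^{\sigma_i})-v_P(\Delta_Q(h_i))\Big).
\end{equation}
If $P=Q$, every summand is at most zero, because $h_i$ can reach $b_i^{\sigma_i}$ for free. So $R^*\ge1/2$ for every $\sigma$.

\paragraph{The Learner.}
By Lemma~\ref{lem:code}, there is a mixture $P_\sigma$ with $v_{P_\sigma}(b_i^\pm)=\pm\gamma\sigma_i$. The Learner draws each $f_t$ independently from $P_\sigma$. With $P=P_\sigma$, the $i$th summand of Equation~\ref{eq:lbrisk} is zero if $\Delta_Q(h_i)=b_i^{\sigma_i}$, and is at least $2\gamma$ otherwise. Drawing $\sigma$ uniformly gives
\begin{equation}\label{eq:guess}
\E\big[R_{\Delta_{Q_t}}(f_t)\big]\le\frac12-\frac{\gamma}{3n}\sum_{i=1}^n\Pr\big[\Delta_{Q_t}(h_i)\ne b_i^{\sigma_i}\big].
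\end{equation}

\paragraph{The reports.}
Compare two values of $\sigma$ that differ only in coordinate $i$. The conditional law of a report differs only when the Agent belongs to triple $i$, which has probability $1/n$. When it differs, the two means are $\pm\kappa\gamma$, and the relative entropy is
\[
\kappa\gamma\ln\frac{1+\kappa\gamma}{1-\kappa\gamma}\le3\kappa^2\gamma^2 .
\]
By the chain rule and Pinsker's inequality, the two laws of $Q_t$ are within total variation distance $\sqrt{3t\kappa^2\gamma^2/(2n)}$. This is at most $1/2$ whenever $t\le n/(6\kappa^2\gamma^2)$. For such $t$, each probability in Equation~\ref{eq:guess} is at least $1/4$, so the expected risk is at most $1/2-\gamma/12=1/2-\rho$.

Finally, $n/(6\kappa^2\gamma^2)\ge\ln N/(192\kappa^2\gamma^4)$, which covers the stated range of $T$ for a large enough $C$. Averaging over $t\le T$ and fixing the most favourable $\sigma$ completes the proof. \qed

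\end{document}
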